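# A Thermodynamic View: When Does SGD Reach the Algorithmic Threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg, Li and Yuan proposed that stochastic gradient descent (SGD) optimizes its loss convolved with noise, and that a shrinking learning rate gradually removes the smoothing. Their theorem assumes that the convolved loss is one point convex. We study the mechanism on the standard random model of a non-convex loss, the mixed spherical spin glass with covariance $\xi$. Our focus is the regime where the global minimum is out of reach and SGD falls out of equilibrium.

If $(1-q)\xi'''(q)<2\xi''(q)$ on $[0,1]$, we show that SGD with isotropic noise and learning rate proportional to $1/t$ reaches the algorithmic threshold $\int_0^1\sqrt{\xi''}$, which no Lipschitz algorithm can beat. The number of steps does not depend on the dimension, and we determine the whole loss curve. For a second family of losses, whose glass transition may be discontinuous, we prove an explicit guarantee. In the $3+4$ model it lies strictly beyond the classical threshold energy.

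## 1 Introduction

SGD is usually run with a large learning rate first and a smaller one later. Kleinberg, Li and Yuan [16] explained this by smoothing: the noise makes SGD follow a convolved loss, from which narrow local minima have disappeared. They proved convergence when that loss is one point convex. This leaves open how low SGD gets on a loss with no such structure.

The usual test case is a random polynomial on a sphere [5]. For $x,x'\in\mathbb R^N$ write $\langle x,x'\rangle=x\cdot x'/N$ and $\|x\|^2=\langle x,x\rangle$. The loss is $f=-H$ on $\{\|x\|=1\}$, where

$$H(x)=\sum_{j=2}^P\frac{\gamma_j}{N^{(j-1)/2}}\sum_{i_1,\dots,i_j}J_{i_1\dots i_j}x_{i_1}\cdots x_{i_j}\tag{1}$$

and the entries of $J$ are independent standard Gaussians. Thus $\mathbb EH(x)H(x')=N\xi(\langle x,x'\rangle)$ with $\xi(q)=\sum_j\gamma_j^2q^j\not\equiv0$. Unless $H$ is quadratic, the expected number of local minima is exponential in $N$ [1]. Put

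$$\chi(q)=\xi''(q)^{-1/2},\qquad A(q)=\int_0^q\sqrt{\xi''},\qquad \mathrm{ALG}=A(1).$$

Subag [22] reaches $H/N\approx\mathrm{ALG}$ by following Hessian eigenvectors outward from the origin. Huang and Sellke [13] show that no algorithm which is $O(1)$-Lipschitz in $J$ does better. By the ground state formula [4], ALG is the true optimum only when $\chi$ is concave. For every other $\xi$, SGD with a small learning rate stays far from its Gibbs measure on dimension-free time scales, so no mixing argument can tell us what it finds.

We give two conditions under which this can be analyzed anyway. Define the dynamical transition by

$$\beta_d^{-2}=\max_{0\le q\le1}\,(1-q)\,\xi'(q)/q,$$

and let $q_d$ be the largest maximizer.

**Assumption 1 (Main Assumption).** One of the following holds.

- **(A)** $(1-q)\xi'''(q)<2\xi''(q)$ for all $q\in[0,1]$.
- **(B)** The function $q+\chi(q)/\beta_d$ is nondecreasing on $[q_d,\infty)$.

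Condition (A) is much weaker than concavity of $\chi$. Condition (B) holds whenever $\chi$ is convex on $(0,\infty)$. See Appendix A.

**Theorem 1 (Main Theorem, Informal).** *Run SGD with isotropic Gaussian noise and a slowly shrinking learning rate, for a number of steps independent of $N$. Under (A), it reaches $\mathrm{ALG}$. Under (B), it reaches at least*

$$E_{\rm SGD}=\beta_d\big[\xi(q_d)+(1-q_d)\xi'(q_d)\big]+\int_{q_d}^1\sqrt{\xi''(q)}\,dq.\tag{2}$$

The proof tracks a weighted sum of energy and entropy, which can only increase while the learning rate is fixed. This alone is not enough, because SGD might trade energy for entropy by spreading over many poor local minima. We rule that out by a comparison. From the minima that SGD currently occupies, we build another algorithm that surrounds the same minima with more noise, on a larger sphere. A bound that holds for all Lipschitz algorithms then limits how many poor minima there can be.

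### 1.1 Related Work

The smoothing view was developed further for perturbations of benign functions in [24]. Learning rate decay was recently analyzed through weak Poincaré inequalities in [20].

For spherical spin glasses, simulated annealing is known to sample at high temperature [12]. Sellke [21] proved that low temperature Langevin dynamics reaches ALG when $\xi$ is a single monomial, and he notes that his bounds do not match for mixtures. El Alaoui and Montanari [9] raised the question of how annealing compares with the algorithmic threshold. Folena, Franz and Ricci-Tersenghi [10] found numerically that, in a mixture, descent from a thermalized start can go beyond the threshold energy. Further numerical and nonrigorous studies include [11, 17].

Several ingredients of our proof come from earlier work.

- Lemma 3 is a form of the TAP and mode coupling equations [3, 6, 8]. The idea that small entropy production forces the fluctuation–dissipation relation is from [7]; see also [18].
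- Lemma 4(b) is a version of the theorem of Huang and Sellke that Lipschitz algorithms do not find stable local optima [15]. We give a short proof in the form we need.
- Lemma 5 uses Subag's device of many orthogonal replicas [23].
- Counting states by weighting them at a second temperature goes back to Monasson [19].

The new parts are Steps 2 and 3 in Section 4, and their use to control the dynamics.

## 2 Motivating Example

Take $\xi(q)=q^2+\gamma q^3$ with $0<\gamma<2/3$. Here $\chi$ is strictly convex, so no Lipschitz algorithm finds the global minimum. Condition (A) holds.

With learning rate $\eta$ and noise variance $\sigma^2$ per coordinate, SGD has temperature $1/\beta=\eta\sigma^2/2$. Its iterates form a cloud around a slowly moving center $m$. If $\|m\|^2=q$, the cloud has variance $1-q$. The convolved loss at $m$ agrees to leading order with the polynomial $f(m)$ (Appendix A). So the smoothed problem is to minimize $f$ on the smaller sphere $\|m\|^2=q$.

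We will see that a nonzero center must satisfy

$$1/\beta=(1-q)\sqrt{\xi''(q)}.$$

Condition (A) says that the right side decreases in $q$. As the learning rate shrinks, the center passes through every radius. It attains the algorithmic threshold $A(q)$ on each of these spheres, and ends at ALG.

Now take the $3+4$ model $\xi(q)=(q^3+q^4)/2$, which satisfies (B). The center stays at the origin until $\beta=\beta_d$, and then jumps to $q_d=(1+\sqrt{37})/12$. Formula (2) charges for this jump and for nothing afterwards.

| Threshold energy | $E_{\rm SGD}$ | ALG |
|---|---|---|
| $71/42\approx1.6905$ | $\approx1.6964$ | $\approx1.6995$ |

The threshold energy is the level where typical critical points change from saddles to minima. Numerically, gradient descent from a random point stops close to it [10, 11]. Theorem 1 proves that SGD goes past it.

## 3 Main Theorem

**Definition 1 (SGD with shrinking learning rate).** Fix $M>0$ and an integer $n\ge1$. Let $x_n$ be uniform on the sphere, and let $\Pi(x)=x/\|x\|$. For $t\ge n$,

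$$x_{t+1}=\Pi\big(x_t-\eta_t(\nabla f(x_t)+\omega_t)\big),\qquad \eta_t=M/t,\qquad \omega_t\overset{\rm iid}{\sim} N(0,2nI).\tag{3}$$

The inverse temperature at step $t$ is $\beta_t=t/(Mn)$. Write $x(\beta)=x_{\lceil\beta Mn\rceil}$.

Let $\vartheta_r(q)=\xi(r)-\xi(q)-(r-q)\xi'(q)$, and let $e_d=\beta_d(\xi(1)-\vartheta_1(q_d))$, which is the first term in (2). Under Assumption 1, $\chi(q)/(1-q)$ increases strictly from $\beta_d$ to $\infty$ on $[q_d,1)$ (Appendix A). For $\beta\ge\beta_d$, let $q_\beta$ be the point where it equals $\beta$. Define the continuous function

$$E_*(\beta)=\begin{cases}\beta\,\xi(1),&\beta\le\beta_d,\\ e_d+A(q_\beta)-A(q_d)+\beta\,\vartheta_1(q_\beta),&\beta\ge\beta_d.\end{cases}\tag{4}$$

It tends to $E_{\rm SGD}$ as $\beta\to\infty$.

**Theorem 1 (Main Theorem).** *Suppose Assumption 1 holds, and fix $\beta,\epsilon>0$. For all sufficiently large $M$, and all $n$ sufficiently large depending on $M$, the following hold with probability tending to one as $N\to\infty$.*

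1. *We have $H(x(\beta))/N\ge\frac1\beta\int_0^\beta E_*-\epsilon$. In particular, if $\beta$ is large enough, then $f(x(\beta))/N\le-E_{\rm SGD}+2\epsilon$.*
2. *Under (A), $E_{\rm SGD}=\mathrm{ALG}$ and $|H(x(\beta))/N-E_*(\beta)|\le\epsilon$.*

The proof is in Section 4.

**Remark.** Each step of (3) is small, and the smoothing comes from noise accumulated over many steps. The proof gives no rate in $\epsilon$. Under (B) we prove only a lower bound on $H$, and we prove no upper bound for gradient descent.

**Corollary 2.** *SGD reaches $\mathrm{ALG}$ for $\xi=q^2+\gamma q^3$ with $0\le\gamma<2/3$, and for $\xi=q^2+\gamma q^4$ with $0\le\gamma<4/3$. It reaches at least $E_{\rm SGD}$ whenever $\xi''$ is log-concave on $(0,\infty)$, and so for every mixture of two consecutive degrees.*

*Proof.* The first two families satisfy (A) by direct calculation. If $\xi''$ is log-concave, then $\chi$ is convex. ∎

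For comparison, $\chi$ is concave in the first family only at $\gamma=0$, and in the second only for $\gamma\le1/12$.

## 4 Proof for Theorem 1

We first fix notation and state three lemmas, whose proofs are in the appendix.

**Scalar functions.** For $0\le q<r$, set

$$F_{\beta,r}(q)=\tfrac12\log(r-q)+\tfrac{\beta^2}2\vartheta_r(q),\qquad r_\beta(q)=q+\chi(q)/\beta,$$

$$\phi_{\beta,r}(q)=2\,\partial_rF_{\beta,r}(q)=\frac1{r-q}+\beta^2\big(\xi'(r)-\xi'(q)\big).$$

The derivative $\partial_q\phi_{\beta,r}(q)$ has the sign of $r_\beta(q)-r$. Also

$$-2\,\partial_qF_{\beta,r}(q)=\frac1{r-q}+\beta^2(r-q)\xi''(q)\ge2\beta\sqrt{\xi''(q)},\tag{5}$$

with equality exactly when $r=r_\beta(q)$. Therefore

$$\frac d{dq}\Big[\beta A(q)+F_{\beta,r_\beta(q)}(q)\Big]=\tfrac12\,\phi_{\beta,r_\beta(q)}(q)\,r_\beta'(q).\tag{6}$$

**Truncation.** There is a closed convex set of vectors $J$, of probability $1-e^{-cN}$, on which $\|\nabla^jH(x)\|_{\rm op}\le CN^{1-j/2}$ for $j\le3$ and $\|x\|^2\le8$ [14, Proposition 2.12]. In all diffusions, we project $J$ onto this set. We also multiply $H$ by a smooth function of $\|x\|^2$ that equals one on $[0,4]$ and vanishes beyond $8$.

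After this, $h=H/N$ and $\|\nabla H\|$ are bounded, and $\nabla H$ is $C$-Lipschitz in $(J,x)$. All spheres used below have squared radius at most $3$, so truncation changes expectations by $o(1)$.

**Regular vectors.** Consider a sequence of random vectors $V\in\mathbb R^N$, indexed by an unbounded set of dimensions. It is *regular* if $\mathbb E\|V\|^2=O(1)$ and $V$ is an $N^{o(1)}$-Lipschitz function of $J$ and of independent Gaussian inputs. Here we use Euclidean norms, and the Cameron–Martin norm for Brownian inputs.

By Gaussian concentration, $\|V\|$ has bounded moments. The quantities $h(V)$ and $\langle V,V'\rangle$, for regular $V'$, differ from their means by $o(1)$ in every $L^k$. Error terms for vectors are measured by $(\mathbb E\|\cdot\|^2)^{1/2}$.

The letter $\mathcal G$ denotes a $\sigma$-field generated by $J$ and some of the other inputs. With Ent denoting differential entropy, put

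$$E(V)=\mathbb Eh(V),\qquad S(V\mid\mathcal G)=\tfrac1N\mathrm{Ent}(V\mid\mathcal G)-\tfrac12\log(2\pi e),\qquad S(V)=S(V\mid J).$$

The Donsker–Varadhan inequality gives, for any random variable $Y$ and vector-valued function $a$,

$$\mathbb E[J\cdot a(Y)]\le I(J;Y)+\tfrac12\mathbb E|a(Y)|^2.\tag{7}$$

Take $Y=X$ regular with $\|X\|^2\to r$. Since Gaussians maximize entropy, $I(J;X)/N\le\frac12\log r-S(X)+o(1)$. So for every real $\beta$,

$$\beta E(X)+S(X)\le F_{\beta,r}(0)+o(1).\tag{8}$$

**Diffusions.** We use the equation

$$dX_u=b(X_u)\,du+\sqrt2\,dB_u,\qquad b(x)=\beta\nabla H(x)+y-\Lambda x,\tag{9}$$

where $\beta,\Lambda$ are deterministic and $y$ is $\mathcal G$-measurable. All three may depend on time. There are two versions.

- *Free.* Take $\mathcal G=\sigma(J)$, $y=0$ and $\Lambda=(1+\beta\,\mathbb E\langle X_u,\nabla H(X_u)\rangle)/r$. This preserves $\mathbb E\|X_u\|^2=r$.
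- *Pinned at a regular $\mathcal G$-measurable vector $m$.* Given a positive function $\Delta(u)$, take
$$y=\Lambda m-\beta\,\mathbb E[\nabla H(X_u)\mid\mathcal G],\qquad\Lambda=\big(1+\beta\,\mathbb E\langle X_u-m,\nabla H(X_u)\rangle-\dot\Delta/2\big)/\Delta.$$
This preserves $\mathbb E[X_u\mid\mathcal G]=m$ and $\mathbb E\|X_u-m\|^2=\Delta(u)$.

Both equations are solved by Picard iteration. By Gronwall's inequality, they preserve regularity for times $o(\log N)$.

Let $\rho_u$ be the density of $X_u$ given $\mathcal G$. Put $v_u=b-\nabla\log\rho_u$ and $\mathcal I(u)=\mathbb E\|v_u(X_u)\|^2$. The Fokker–Planck equation reads $\partial_u\rho_u=-\mathrm{div}(\rho_uv_u)$. In both versions $\mathbb E\langle y,v_u\rangle=0$, so

$$\frac d{du}\big[\beta E(X_u)+S(X_u\mid\mathcal G)\big]=\dot\beta\,E(X_u)+\frac\Lambda2\frac d{du}\mathbb E\|X_u\|^2+\mathcal I(u).\tag{10}$$

We call a regular $X$ *stationary at $(\beta,r)$* if $\|X\|^2\to r$ and $\mathcal I\to0$, for some regular $y$ and convergent $\Lambda$. We call it *free* if $\mathcal G,y,\Lambda$ are as in the free version. In that case, rescaling gives

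$$\beta E(\lambda X)+S(\lambda X)=\beta E(X)+S(X)+\tfrac12\Lambda\epsilon+O(\epsilon^2),\qquad\lambda^2=1+\epsilon/r.\tag{11}$$

For stationary $X$, run (9) from $X$ with frozen parameters and a new Brownian motion. Let $\mathcal F$ be generated by all the old inputs, and set $m_u=\mathbb E[X_u\mid\mathcal F]$. The first lemma describes the center of the resulting cloud.

**Lemma 3.** *Let $X$ be stationary at $(\beta,r)$. Along a subsequence, there are $p\in[0,r)$ and $\tau_N\to\infty$ such that $X'=X_{\tau_N}$ and $m=m_{\tau_N}$ are regular, $\|X'\|^2\to r$ and $\|m\|^2\to p$. Moreover $\lim_{u\to\infty}\limsup_N\mathbb E\|m_u-m\|^2=0$, and up to errors $o(1)$:*

- *(a) $\mathbb E[m\mid\mathcal G]=\mathbb E[X\mid\mathcal G]$, $E(X')=E(X)$, and $S(X'\mid\mathcal G)\ge S(X\mid\mathcal G)$.*
- *(b) $E(X)=E(m)+\beta\vartheta_r(p)$.*
- *(c) $\Lambda=\phi_{\beta,r}(p)\le\phi_{\beta,r}(q)$ for all $q\in[p,r)$.*
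- *(d) $\beta\nabla H(m)+y=\big(\frac1{r-p}+\beta^2(r-p)\xi''(p)\big)m$.*

We call $m$ the *center* of $X$, and $p$ its *plateau*.

**Lemma 4.** *Let $m,y$ be regular, with $y$ measurable with respect to $\mathcal G$. Suppose $\|m\|^2\to p\le3$ and $\nabla H(m)+y=\nu m+o(1)$ for a constant $\nu>2\sqrt{\xi''(p)}$. Then (a) $m=\mathbb E[m\mid\mathcal G]+o(1)$, and (b) if $y=0$, then $p=0$.*

Together with (5) and Lemma 3(d), this shows that a free stationary vector satisfies

$$p=0,\qquad\text{or}\qquad r_\beta(p)=r\ \text{ and }\ \nabla H(m)=2\sqrt{\xi''(p)}\,m+o(1).\tag{12}$$

**Lemma 5.** *Let $X$ be free and stationary at $(\beta,1)$, with center $m$ and plateau $p$. Put $\hat m=m+\iota g$, where $g$ is an independent standard Gaussian vector and $\iota>0$. Then*

$$S(X)\le s_\beta(p)+\tfrac1NI(m;\hat m\mid J)+o_\iota(1)+o(1),\qquad s_\beta(p):=\tfrac12\log(1-p)-\tfrac{\beta^2}2\vartheta_1(p).$$

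*Here $o_\iota(1)\to0$ as $\iota\to0$, independently of $N$.*

The proof of the theorem now takes four steps.

**Step 1.** *SGD follows a slowly cooled diffusion.*

Let $X_u$ be the free diffusion with $r=1$, $X_0\sim N(0,I)$ and $1/\beta(u)=M-u/M$. Then $\dot\beta=\beta^2/M$. Put $\delta_t=n\eta_t^2$ and $u_t=\sum_{s=n}^{t-1}\delta_s$. For fixed $M$ and bounded $\beta_t$, we have $\eta_t=\beta_t\delta_t$, $\delta_t=O(1/n)$ and $\beta(u_t)=\beta_t+O(1/n)$.

Couple the processes by $x_n=\Pi(X_0)$ and $-\eta_t\omega_t=\sqrt2(B_{u_{t+1}}-B_{u_t})$. Let $\lambda_t(x)=1+\beta_t\langle x,\nabla H(x)\rangle$. The vector inside $\Pi$ in (3) has squared norm $1+2\delta_t\lambda_t(x_t)+O(\delta_t^2)+o(1)$. So with high probability,

$$x_{t+1}=x_t+\delta_t\big(\beta_t\nabla H(x_t)-\lambda_t(x_t)x_t\big)-\eta_t\omega_t+O(n^{-3/2})+o(1).$$

The sequence $X_{u_t}$ obeys the same recursion, because $\langle X_u,\nabla H(X_u)\rangle$ concentrates. There are $O(n)$ steps, so the discrete Gronwall inequality gives $\|x_t-X_{u_t}\|=O(n^{-1/2})+o(1)$.

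It therefore suffices to prove the theorem for $E(X_u)$, in the limit $N\to\infty$ followed by $M\to\infty$. A counterexample would yield one along a sequence with $M\to\infty$ and $M^2=o(\log N)$. We work along such a sequence, on which $X_u$ is regular.

**Step 2.** *No regular vector has too much free energy.*

Let $\Phi(\alpha,r)$ be the supremum of $\limsup_N[\alpha E(X)+S(X)]$ over regular $X$ with $\|X\|^2\to r$. It is finite by (8). Suppose $\alpha>0$, $0\le q_0\le p$ and $\xi''(q_0)>0$, and suppose that

$$r_\alpha(p)\le3,\qquad r_\alpha(q')>r_\alpha(q)\quad\text{whenever }q\in[q_0,p]\text{ and }q'>q.\tag{13}$$

Put $r_0=r_\alpha(q_0)$ and $W=F_{\alpha,r_0}(0)-F_{\alpha,r_0}(q_0)-\alpha A(q_0)$. We claim that

$$\Phi(\alpha,r_\alpha(p))\le W+\alpha A(p)+F_{\alpha,r_\alpha(p)}(p).\tag{14}$$

Fix $q\in[q_0,p]$ and let $r=r_\alpha(q)$. The supremum $\Phi(\alpha,r)$ is attained. Indeed, take the $j$-th member of a maximizing family, at a dimension $N_j$ so large that its Lipschitz constant is at most $N_j^{1/j}$.

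Rescale this maximizer to have $\mathbb E\|X\|^2=r$, and run the free diffusion from it for unit time at inverse temperature $\alpha$. By (10) and maximality, $\int_0^1\mathcal I\to0$. So at suitable times we obtain a maximizer that is free and stationary.

Let $p'$ be its plateau. By (12) and (13), $p'\le q$. Lemma 3(c) then gives $\lim\Lambda\le\phi_{\alpha,r}(q)$. Shrinking the maximizer as in (11), we get

$$\Phi(\alpha,r)\le\Phi(\alpha,r-\epsilon)+\tfrac12\phi_{\alpha,r}(q)\,\epsilon+C\epsilon^2,$$

with $C$ uniform in $q$. Sum this over a fine partition of $[r_0,r_\alpha(p)]$ and use (6). Since $\Phi(\alpha,r_0)\le F_{\alpha,r_0}(0)$ by (8), we obtain (14).

**Step 3.** *Centers found at one temperature can be reused at another.*

Let $X$ be free and stationary at $(\beta,1)$, with center $m$ and plateau $p>0$. Suppose (13) holds for this $p$ and some $\alpha,q_0$. We claim that

$$S(X)-s_\beta(p)+\alpha E(m)\le W+\alpha A(p)+o(1).\tag{15}$$

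*Building a new cloud.* Let $r=r_\alpha(p)$, and let $\mathcal G$ be generated by the inputs that determine $m$, including $J$. Fix a small $\iota>0$. Start from $Z_0=m+\iota g'$, with $g'$ a new standard Gaussian vector. Then

$$\alpha E(Z_0)+S(Z_0\mid\mathcal G)=\alpha E(m)+F_{\alpha,p+\iota^2}(p)+O(\iota)+o(1).$$

Run the diffusion pinned at $m$, at inverse temperature $\alpha$. Increase $\Delta$ linearly from $\iota^2$ to $r-p$ over time $\sqrt{\log N}$, and then hold it fixed for the same length of time.

For fixed $\iota$, the multiplier $\Lambda$ is bounded and the free energy is bounded above. So (10) shows that $\int\mathcal I\,du=O(1)$. Along a subsequence, $\mathcal I\to0$ at almost every rescaled time $u/\sqrt{\log N}$.

Fix such a time. Let $r'\le r$ be the squared radius, and let $m'$ and $p'$ be the center and plateau. Lemma 3(a) gives $\mathbb E[m'\mid\mathcal G]=m+o(1)$. Hence $p'\ge p$, with equality only if $m'=m+o(1)$. There are two cases.

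- If $r_\alpha(p')=r'$, then (13) forces $p'=p$.
- If $r_\alpha(p')\ne r'$, then (5), Lemma 3(d) and Lemma 4(a) give $m'=m+o(1)$.

In both cases $m'=m+o(1)$, and so $\Lambda\to\phi_{\alpha,r'}(p)$ by Lemma 3(c).

Let $Z$ be the process at one such time in the holding phase. Integrate (10), using bounded convergence and $\phi=2\partial_rF$. This gives

$$\alpha E(Z)+S(Z\mid\mathcal G)\ge\alpha E(m)+F_{\alpha,r}(p)-O(\iota)-o(1).\tag{16}$$

*The new cloud determines its center.* Since $r=r_\alpha(p)$, Lemma 3(d) for $Z$ reads

$$\alpha\nabla H(m)+y=2\alpha\sqrt{\xi''(p)}\,m+o(1).$$

Comparing with (12) for $X$, we find $y=o(1)$. The pinning force has vanished.

By Lemma 3, $m$ is approximated arbitrarily well by the conditional mean of the frozen diffusion started from $Z$, at a large fixed time. Replacing $y$ by zero changes that mean by $o(1)$, and makes it a function of $(J,Z)$ alone. Thus $m=\mathbb E[m\mid J,Z]+o(1)$.

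Let $\hat m$ be as in Lemma 5. Since Gaussians maximize entropy,

$$\mathrm{Ent}(\hat m\mid J,Z)\le\tfrac N2\log(2\pi e\iota^2)+o(N)=\mathrm{Ent}(\hat m\mid J,m)+o(N).$$

By this and data processing,

$$N\big[S(Z)-S(Z\mid\mathcal G)\big]=I(Z;\mathcal G\mid J)\ge I(Z;\hat m\mid J)\ge I(m;\hat m\mid J)-o(N).$$

*Comparing the bounds.* The vector $Z$ is regular, so (14) bounds $\alpha E(Z)+S(Z)$. Combining this with (16) and the last display,

$$\tfrac1NI(m;\hat m\mid J)+\alpha E(m)\le W+\alpha A(p)+O(\iota)+o(1).$$

Apply Lemma 5 and let $\iota\to0$. This proves (15).

**Step 4.** *The free energy never falls behind its target.*

Let $\Psi(\beta)=\int_0^\beta E_*$ and $\Sigma_d=s_{\beta_d}(0)-s_{\beta_d}(q_d)$. For $\beta\le\beta_d$ we have $\Psi(\beta)=F_{\beta,1}(0)$. For $\beta\ge\beta_d$,

$$\begin{aligned}\Psi(\beta)&=\Sigma_d+\beta\big(e_d-A(q_d)+A(q_\beta)\big)+F_{\beta,1}(q_\beta)\\&=\beta E_*(\beta)+s_\beta(q_\beta)+\Sigma_d.\end{aligned}\tag{17}$$

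Indeed, the two sides agree at $\beta_d$, and they have the same derivative by the equality case of (5).

Fix a finite range of inverse temperatures. Let $X$ be free and stationary at $(\beta,1)$, and put $K=\Psi(\beta)-\beta E(X)-S(X)$. We claim that

$$K\ge\kappa(\beta)\big(E_*(\beta)-E(X)\big)-o(1),\tag{18}$$

where $\kappa$ is bounded below by a positive constant on each interval $(0,\beta_d-\delta]$. Above $\beta_d$, $\kappa$ is a positive constant under (A), and $\kappa=\beta-\beta_d$ under (B).

*First let $\beta\le\beta_d-\delta$.* If $p=0$, then $E(X)=E_*(\beta)+o(1)$ by Lemma 3(b), and $K\ge-o(1)$ by (8).

If $p>0$, then (12) gives $\xi''(p)\ge\beta^{-2}$. Since $\xi''(0)\le\beta_d^{-2}$, the plateau $p$ is bounded away from zero. By the definition of $\beta_d$,

$$\lim\Lambda-\phi_{\beta,1}(0)=\frac p{1-p}-\beta^2\xi'(p)\ge\frac p{1-p}\Big(1-\frac{\beta^2}{\beta_d^2}\Big)\ge c>0.$$

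Enlarge $X$ as in (11) and apply (8) at $r=1+\epsilon$. This gives $K\ge c\epsilon/2-C\epsilon^2-o(1)$, so $K$ is bounded below by a positive constant. Since $E(X)$ is bounded, (18) follows.

*Now let $\beta>\beta_d$.* The point $q_d$ minimizes $\phi_{\beta_d,1}$. Increasing $\beta$ shows that $\phi_{\beta,1}(q_d)<\phi_{\beta,1}(q)$ for all $q<q_d$. Also $\partial_q\phi_{\beta,1}(q_d)<0$, because $r_\beta(q_d)<1$. So Lemma 3(c) forces $p>q_d$, and (12) gives $p=q_\beta$.

Take $q_0=q_d$. Under (B) take $\alpha=\beta_d$, and under (A) take $\alpha=\beta-c$ for a small constant $c>0$. Appendix A verifies (13) for these choices. In both cases

$$W=\Sigma_d+\alpha\big(e_d-A(q_d)\big),$$

since under (A) every term is zero, and under (B) we have $r_0=1$. Now (15), Lemma 3(b) and (4) give

$$S(X)+\alpha E(X)\le s_\beta(q_\beta)+\Sigma_d+\alpha E_*(\beta)+o(1).$$

By (17), this is (18) with $\kappa=\beta-\alpha$.

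*Following the cooling process.* Index the diffusion of Step 1 by $\beta$, and write $E_N,S_N,K_N,\mathcal I_N$ for its energy, entropy, deficit and entropy production. Then $K_N(1/M)\to0$, and (10) gives

$$K_N'=E_*-E_N-M\mathcal I_N/\beta^2.$$

Since $S_N\le0$, the deficit $K_N$ is bounded below. Hence $\int\mathcal I_N\,d\beta\to0$. Along a subsequence, $\mathcal I_N(\beta)\to0$ for almost every $\beta$, and (18) applies there.

Define

$$g(\beta)=\limsup_N\big(E_*(\beta)-E_N(\beta)\big)_+,\qquad G(\beta)=\int_0^\beta g.$$

Fatou's lemma gives $\limsup_NK_N(\beta)\le G(\beta)$ for every $\beta$. So (18) gives $\kappa G'\le G$ almost everywhere. By Gronwall's inequality and continuity, $G=0$ on $[0,\beta_d]$. Under (A), the same argument gives $G=0$ throughout.

Under (B), we learn that $G(\beta)/(\beta-\beta_d)$ is nonincreasing. Optimizing the parameter in (8) gives $S_N\le-E_N^2/(2\xi(1))+o(1)$. Hence

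$$\limsup_N\frac{(E_N(\beta)-\beta\xi(1))^2}{2\xi(1)}\le\frac{\beta^2}2\xi(1)-\Psi(\beta)+G(\beta).$$

The right side tends to zero as $\beta\downarrow\beta_d$. So $g(\beta)\to0$, and therefore $G(\beta)/(\beta-\beta_d)\to0$. Again $G=0$ throughout.

We have shown that $\beta E_N+S_N\ge\Psi(\beta)-o(1)$. Since $S_N\le0$, this proves part 1.

Under (A), we have $q_d=0$, so $E_{\rm SGD}=\mathrm{ALG}$. Moreover $\Phi(\alpha,1)\le\Psi(\alpha)$ for every $\alpha>0$. This is (8) for $\alpha\le\beta_d$, and (14) with $q_0=0$, $p=q_\alpha$ otherwise. Subtracting the lower bound at $\beta$,

$$(\alpha-\beta)E_N(\beta)\le\Psi(\alpha)-\Psi(\beta)+o(1).$$

Letting $\alpha\to\beta$ from both sides gives $E_N(\beta)\to\Psi'(\beta)=E_*(\beta)$. This proves part 2. ∎

Under (A), the proof also shows that $\Phi(\beta,1)=\Psi(\beta)$. So at every temperature, the diffusion limit of SGD has the largest free energy of any regular vector. Whenever it is stationary with $\beta>\beta_d$, Lemma 3(b) gives $E(m)\to A(q_\beta)$, as described in Section 2.

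## 5 Conclusion

Under (A), shrinking the learning rate makes SGD solve each convolved problem as well as any Lipschitz algorithm can, even when the global minimum is inaccessible. Under (B), the only loss against the algorithmic threshold is at most the explicit cost of one jump of the center.

It remains open whether $E_{\rm SGD}$ is exact under (B), and what happens for mixtures with several transitions. It would also be interesting to treat anisotropic mini-batch noise, for which the identity (10) is not available.

## A Discussions on convolution and the main assumption

**The convolved loss.** For standard Gaussian $g$, we have $\mathbb E_gH(x+\sqrt s\,g)=\sum_i\frac{(s/2)^i}{i!}(\nabla\cdot\nabla)^iH(x)$. Each Laplacian lowers the degree by two, and shrinks the coefficients by a factor of order $N^{-1/2}$ relative to the normalization (1). So the terms with $i\ge1$ are $O(\sqrt N)$ uniformly on the ball, with high probability. This fact is used only for interpretation.

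**The transition.** We have $\phi_{\beta,1}(q)-\phi_{\beta,1}(0)=q/(1-q)-\beta^2\xi'(q)$. So $q_d$ minimizes $\phi_{\beta_d,1}$. Its derivative vanishes there, which for $q_d=0$ follows from $\beta_d^{-2}=\xi''(0)$. Hence $r_{\beta_d}(q_d)=1$ and $r_{\beta_d}'(q_d)\ge0$.

Since $\chi$ is nonincreasing, $\chi\le\beta_d$ on $[q_d,1]$. This gives $r_\alpha\le3$ there whenever $\alpha\ge\beta_d/2$.

**Condition (B).** If $\chi$ is convex, then $r_{\beta_d}'(q_d)\ge0$ implies (B). Under (B), the analytic and nonconstant function $r_{\beta_d}$ is strictly increasing on $[q_d,\infty)$. This is (13) for $\alpha=\beta_d$. It also gives $\chi/(1-q)>\beta_d\ge-\chi'$ on $(q_d,1)$, so $\chi/(1-q)$ is strictly increasing there.

**Condition (A).** This condition implies $\xi''(0)>0$, and it says that $-(1-q)\chi'<\chi$. It holds if $\chi$ is concave, since then $-(1-q)\chi'(q)\le\chi(q)-\chi(1)$.

Under (A), the function $\chi/(1-q)$ is strictly increasing. Thus $\xi''(q)<\xi''(0)/(1-q)^2$ for $q>0$, and integrating gives $q_d=0$.

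For $q\le q_\beta$ we have $-\chi'(q)<\chi(q)/(1-q)\le\beta$. For $q>q_\beta$ we have $r_\beta(q)>1$. By compactness, there are $c_1,c_2>0$ such that, for all $\beta\ge\beta_d$ in a fixed bounded range,

$$-\chi'\le\beta-c_1\ \text{ on }[0,q_\beta+c_1],\qquad r_\beta\ge1+c_2\ \text{ on }[q_\beta+c_1,\infty).$$

Let $\alpha\in[\beta-c,\beta]$ with $c$ small. Then $r_\alpha$ is strictly increasing on the first interval, $r_\alpha(q_\beta)<1+c_2$, and $r_\alpha\ge r_\beta$. This proves (13) with $q_0=0$ and $p=q_\beta$.

## B Proof for Lemma 3

**Time correlations.** Let $\pi_u(x)$ be the mean at time $u$ of the frozen diffusion started at $x$, so that $m_u=\pi_u(X)$. Let $D(u,s)$ be the Jacobian of the flow from time $s$ to time $u$. It satisfies $\|D(u,s)\|_{\rm op}\le e^{C(u-s)}$.

The drift $b$ is a gradient with bounded Jacobian. The Bakry–Émery gradient bound [2] therefore gives $\mathcal I(s)\le e^{Cs}\mathcal I(0)$. Integrating by parts, locally uniformly in $s$,

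$$\mathbb E\big[N^{-1}\mathrm{div}\,\varphi+\langle b,\varphi\rangle\big](X_s)=\mathbb E\langle v_s,\varphi\rangle(X_s)=o(1).\tag{19}$$

This holds for smooth $\mathcal G$-measurable fields $\varphi$, of polynomial growth together with their derivatives, such that $\mathbb E\|\varphi(X_s)\|^2=O(1)$.

For $\varphi=N\nabla\psi$, the left side of (19) is $\frac d{ds}\mathbb E\psi(X_s)$. Taking $\psi$ to be $\|x\|^2$, $h(x)$, $\langle x,\pi_t(x)\rangle$ or a linear function, we see that

$$\mathbb E\|X_s\|^2,\qquad E(X_s),\qquad \mathbb E\langle X_{s+t},X_s\rangle,\qquad \mathbb E[X_s\mid\mathcal G]$$

are asymptotically independent of $s$. The quantity $\beta E(X_s)+\mathbb E\langle y,X_s\rangle-\frac\Lambda2\mathbb E\|X_s\|^2+S(X_s\mid\mathcal G)$ has derivative $\mathcal I\ge0$. This gives (a), provided $\tau_N$ grows slowly enough.

Put $R_N(u,s)=N^{-1}\mathbb E\,\mathrm{tr}D(u,s)$. For $s<u$, Itô's formula and (19) with $\varphi=\pi_{u-s}$ give

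$$\partial_s\mathbb E\langle X_u,X_s\rangle=\mathbb E\langle b,\pi_{u-s}\rangle(X_s)+2R_N(u,s)=R_N(u,s)+o(1).$$

The functions $R_N$ are uniformly Lipschitz on compact sets. So along a subsequence,

$$\mathbb E\langle X_u,X_s\rangle\to C(u-s),\qquad R_N(u,s)\to R(u-s)=-C'(u-s),$$

with $C(0)=r$ and $R(0)=1$.

Next apply (19) at time zero to $\varphi=(\nabla\pi_u)^{\mathsf T}\pi_s-(\nabla\pi_s)^{\mathsf T}\pi_u$. It gives $(\partial_u-\partial_s)\mathbb E\langle m_u,m_s\rangle=o(1)$. Therefore

$$\mathbb E\langle m_u,m_s\rangle\to C(u+s).$$

It follows that $C$ is nonnegative and convex. Being bounded, it decreases to a limit $p\in[0,r)$. Also $\mathbb E\|m_u-m_s\|^2\to C(2u)+C(2s)-2C(u+s)$, which is small for large $u,s$. Taking $\tau_N\to\infty$ slowly gives the statements about $m$.

**An identity.** Let $z=w+\sum_ia_iX_{u_i}$ be a fixed finite sum, with $w$ regular and $\mathcal F$-measurable. Put $\bar z=\mathbb E[z\mid\mathcal F]$. For the untruncated $h$, we claim that

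$$\mathbb E[h(z)-h(\bar z)]=\beta\sum_ia_i\int_0^{u_i}\Big[\xi'(\mathbb E\langle z,X_s\rangle)-\xi'(\mathbb E\langle\bar z,X_s\rangle)\Big]R(u_i-s)\,ds+o(1).\tag{20}$$

Write $H(x)=J\cdot T(x)$, and let $T'$ be the Jacobian of $T$. Differentiating the covariance gives

$$k(x,x'):=T'(x)^{\mathsf T}T'(x')=\xi'(\langle x,x'\rangle)I+\xi''(\langle x,x'\rangle)\,x'x^{\mathsf T}/N.$$

Gaussian integration by parts in $J$ gives

$$\mathbb E[H(z)-H(\bar z)]=\mathbb E\,\mathrm{tr}\big[(T'(z)-T'(\bar z))\,\partial_Jz\big].$$

The vector $z$ depends on $J$ through the drift and through $V=(X,y,w)\in\mathbb R^{3N}$.

Through the drift, $X_u$ has derivative $\beta\int_0^uD(u,s)\,\partial_J\nabla H(X_s)\,ds$. The matrix $\partial_J\nabla H(X_s)$ has bounded norm, and equals $T'(X_s)^{\mathsf T}$ with probability $1-o(1)$. Moreover,

$$\mathrm{tr}[D(u,s)\,k(X_s,z)]=\xi'(\langle X_s,z\rangle)\,\mathrm{tr}D(u,s)+O(1),$$

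and likewise for $\bar z$. Since overlaps concentrate, this part gives the right side of (20).

The dependence through $V$ contributes $\mathbb E\,\mathrm{tr}(Q\,\partial_JV)$, where

$$Q=\mathbb E\big[(T'(z)-T'(\bar z))L\mid\mathcal F\big],\qquad L=\partial z/\partial V,\qquad\|L\|_{\rm op}=O(1).$$

Let $(z',L')$ be a conditionally independent copy of $(z,L)$. For a Euclidean unit vector $e$,

$$|Qe|^2=\mathbb E\Big[(Le)^{\mathsf T}\big(k(z,z')-k(z,\bar z)-k(\bar z,z')+k(\bar z,\bar z)\big)L'e\ \Big|\ \mathcal F\Big].$$

Given $\mathcal F$, the vectors $z,z'$ are $O(1)$-Lipschitz in independent Brownian motions. So each overlap above equals $\|\bar z\|^2+O(N^{-1/2})$, and $Le\cdot(z'-\bar z)$ and $L'e\cdot(z-\bar z)$ are $O(1)$. These bounds hold in every conditional $L^k$, up to factors polynomial in $\|\bar z\|$.

The four terms therefore cancel up to $O(N^{-1/2})$, and $\|Q\|_{\rm op}=O(N^{-1/4})$ up to the same factors. As $Q$ has rank at most $3N$ and $V$ is regular, the contribution is at most $N^{3/4+o(1)}$. This proves (20).

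**Part (b).** Take $z=X_u$ in (20) and let $u\to\infty$. The right side tends to

$$\beta\int_0^\infty\big(\xi'(C(t))-\xi'(p)\big)R(t)\,dt=\beta\vartheta_r(p).$$

**Part (c).** Put $c(t)=C(t)-p$ and $\ell(t)=\beta^2(\xi'(C(t))-\xi'(p))$. Take $z=X_{s+t}+\epsilon(X_s-m_s)$. Both sides of (20) are polynomials in $\epsilon$ of bounded degree, so we may compare linear terms. Letting $N\to\infty$ and then $s\to\infty$,

$$\begin{aligned}\beta\,\mathbb E\langle\nabla H(X_{s+t}),X_s-m_s\rangle&\to-\int_0^\infty\ell'(a)\,c(|t-a|)\,da-\int_0^\infty\ell(t+a)\,c'(a)\,da\\&=\ell(t)c(0)-\int_0^t\ell'(a)\,c(t-a)\,da.\end{aligned}$$

Pair (9) with $X_s-m_s$, which is orthogonal to $y$ in expectation. In the same limit,

$$c'(t)=-\Lambda c(t)+\ell(t)c(0)-\int_0^t\ell'(a)\,c(t-a)\,da.$$

At $t=0$ we have $c'(0)=-1$. This gives $\Lambda=1/c(0)+\ell(0)=\phi_{\beta,r}(p)$.

For $t>0$, use $c'\le0$, $\ell'\le0$ and $c(t-a)\ge c(t)$ to obtain

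$$c(t)/c(0)\ge\ell(t)\big(c(0)-c(t)\big).$$

With $q=C(t)$, this is $\phi_{\beta,r}(q)\ge\phi_{\beta,r}(p)$. The function $C$ takes every value in $(p,r)$, so (c) follows.

**Part (d).** Take $z=X_u+\epsilon w$ and compare linear terms. We find that the regular $\mathcal F$-measurable vector

$$\mathbb E[\nabla H(X_u)\mid\mathcal F]-\nabla H(m_u)-\beta\int_0^u\big[\xi''(C(u-s))-\xi''(C(u+s))\big]R(u-s)\,m_s\,ds$$

is asymptotically orthogonal to every regular $\mathcal F$-measurable $w$. Choosing $w$ to be this vector shows that it is $o(1)$.

As $u\to\infty$, the integral tends to $[\xi'(r)-\xi'(p)-(r-p)\xi''(p)]\,m$. On the other hand,

$$m_{u+1}-m_u=\int_u^{u+1}\big(\beta\,\mathbb E[\nabla H(X_s)\mid\mathcal F]+y-\Lambda m_s\big)\,ds$$

tends to zero. Substituting $\Lambda=\phi_{\beta,r}(p)$ gives (d). ∎

## C Proof for Lemma 4

We use two facts that hold with high probability, uniformly over $\|x\|^2\le4$.

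- For each fixed $\gamma>0$, only $O(1)$ eigenvalues of $\nabla^2H(x)$ exceed $2\sqrt{\xi''(\|x\|^2)}+\gamma$ [22, Lemma 3].
- The spectral distribution of $\nabla^2H(x)$ converges to the semicircle law of variance $\xi''(\|x\|^2)$.

For the second fact, the Hessian restricted to $x^\perp$ is a scaled GOE matrix. Its Lipschitz spectral statistics concentrate at speed $N^2$, so a union bound over a net applies.

Let $P$ be the spectral projection onto the outliers of $\nabla^2H(m)$, with $\gamma=(\nu-2\sqrt{\xi''(p)})/2$. It has bounded rank. Let $\Gamma$ be the inverse of $\nu-\nabla^2H(m)$ on the range of $I-P$, and zero on the range of $P$. Then $\|\Gamma\|_{\rm op}=O(1)$, and $N^{-1}\mathrm{tr}\,\Gamma$ tends to the Stieltjes transform $g_\nu$ of the semicircle law. This satisfies $\xi''(p)g_\nu\le\sqrt{\xi''(p)}$. On the exceptional event set $P=\Gamma=0$; that event contributes $o(1)$ below.

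In (a), let $\zeta$ denote the inputs outside $\mathcal G$. In (b), let it denote all inputs, including $J$. For $s\in[0,1]$ and independent copies $\tilde\zeta^1,\tilde\zeta^2$, put

$$\zeta^i=\sqrt{1-s^2}\,\zeta+s\tilde\zeta^i,\qquad m^i=m(\zeta^i),\qquad d(s)^2=\mathbb E\|m^1-m^2\|^2.$$

The function $d$ is continuous and $d(0)=0$. The Hermite expansion of $m$ gives $\mathbb E\|m^i-m\|^2\le d^2$.

Given the original inputs, $m^1-m^2$ is centered and $N^{o(1)}$-Lipschitz. Since $P$ has bounded rank, $P(m^1-m^2)=o(1)$. We now expand the equations for $m^1$ and $m^2$ around $m$, subtract them, and apply $\Gamma$. All errors are uniform in $s$.

**Part (a).** Here $J$ and $y$ do not change. We obtain $d\le Cd^2+o(1)$ for all $s$. By continuity, $d(1)=o(1)$, which is the claim.

**Part (b).** Let $\tilde H^i$ be the polynomial with coefficients $\tilde J^i$. We obtain

$$m^1-m^2=s\,\Gamma\big(\nabla\tilde H^1(m)-\nabla\tilde H^2(m)\big)+O(d^2+s^2)+o(1).$$

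By continuity, $d\le Cs+o(1)$ for small $s$. Put $\bar m=\mathbb E[m^1\mid\zeta]$. Averaging over $\tilde\zeta^2$ gives

$$m^1-\bar m=s\,\Gamma\,\nabla\tilde H^1(m)+O(s^2)+o(1).\tag{21}$$

We compute the mean of $U(m^1)$ in two ways, where $U(x)=\langle x,\nabla\tilde H^1(x)\rangle$. Since $\mathbb E[\tilde J^1\mid\zeta^1]=sJ^1$, the equation for $m^1$ gives

$$\mathbb EU(m^1)=s\nu p+o(1).$$

On the other hand, $\mathbb EU(\bar m)=0$. Given $\zeta$, the cross-covariance of $N\nabla U(m)$ and $\nabla\tilde H^1(m)$ is $(\xi'(p)+p\xi''(p)+o(1))I$ plus a bounded matrix of rank one. So Taylor expansion and (21) give

$$\mathbb EU(m^1)=s\big(\xi'(p)+p\xi''(p)\big)g_\nu+O(s^2)+o(1).$$

Let $N\to\infty$, divide by $s$, and let $s\to0$. Since $\xi'(p)\le p\xi''(p)$,

$$\nu p\le2p\,\xi''(p)\,g_\nu\le2p\sqrt{\xi''(p)}.$$

Hence $p=0$. ∎

## D Proof for Lemma 5

Let $X'$ be as in Lemma 3, and write $S'=S(X'\mid J,\hat m)$. By Lemma 3(a) and data processing,

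$$S(X)\le S(X')+o(1)\le S'+\tfrac1NI(m;\hat m\mid J)+o(1).$$

It remains to bound $S'$.

Let $k=\lceil1/\iota\rceil$. Given $(J,\hat m)$, draw $k$ independent copies of the remaining inputs, and let $(m^i,X^i)$ be the resulting copies of $(m,X')$. Then $\|m^i-\hat m\|=\iota+o(1)$.

The Brownian motion that produces $X^i$ is independent of everything else. In that Brownian motion, $X^i-m^i$ is centered and $N^{o(1)}$-Lipschitz. So for $i\ne j$,

$$\langle X^i,X^j\rangle=\langle m^i,m^j\rangle+o(1)=p+O(\iota^2)+o(1).$$

The average $\bar X$ of the $X^i$ therefore satisfies $\|\bar X-m^1\|=O(\sqrt\iota)+o(1)$.

Apply (7) with $Y=(\hat m,X^1,\dots,X^k)$ and

$$J\cdot a(Y)=\beta\Big[\sum_iH(X^i)-kH(\bar X)\Big].$$

We estimate its three terms, omitting errors that vanish as $N\to\infty$. By Lemma 3(a) and (b),

$$\frac{\mathbb E[J\cdot a]}{kN}=\beta^2\vartheta_1(p)+O(\sqrt\iota).$$

By the overlap estimates,

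$$\frac{\mathbb E|a|^2}{\beta^2N}=k\xi(1)+k(k-1)\xi(p)-k^2\xi\Big(p+\frac{1-p}k\Big)+O(k^2\iota^2)=k\vartheta_1(p)+O(1).$$

Finally, the chain rule and the maximum entropy property of Gaussians give

$$\frac{I(J;Y)}N\le\tfrac12\log\Big(1+\frac p{\iota^2}\Big)+k\Big[\tfrac12\log(1-p+\iota^2)-S'\Big].$$

Insert these estimates in (7) and divide by $kN$. We obtain $S'\le s_\beta(p)+O(\sqrt\iota)+o(1)$. ∎
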